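# Greedy Neural Q-Learning Explores Efficiently via Sparse Activation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Q-learning with a neural network is a basic tool of reinforcement learning, but its guarantees either assume data that already cover the state space or add machinery to produce such data. The simplest exploration heuristic is to start from optimistic values and act greedily. It is widely thought to fail for networks, because generalization erases the optimism. We prove that it succeeds for a two-layer ReLU network whose neurons fire sparsely. The agent always takes the greedy action and makes one SGD step with weight decay per transition. It uses no bonus, random actions, target network or replay. On every MDP on $[0,1]^d$ with $A$ actions and $L$-Lipschitz rewards and transition densities, its regret per step is at most $\epsilon$ after $(AL/((1-\gamma)\epsilon))^{O(d)}$ steps, up to a factor depending only on $d$. No coverage or mixing assumption is needed. The same holds for tile coding with random tile widths.

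## 1 Introduction

Q-learning with function approximation underlies many successes of reinforcement learning [Sut96, MKS+15]. Its appeal is its simplicity: the agent observes one transition and takes one gradient step. A basic challenge is to show that such an agent can find the data it needs.

Existing theory avoids this challenge in two ways. Analyses of the gradient update take their data from a fixed behavior policy, which must explore on the agent's behalf [CYLW19, XG20, SS22, KWZ24]. Algorithms that provably explore change the update, by using tables of disjoint cells [JABJ18, SBY19] or repeated regressions with confidence bonuses [YJW+20, ZW22].

Practice has long had a simpler recipe: make the rewards negative, start from the zero function, and act greedily. Untried actions then look attractive. This is how the textbook agent with tile coding solves Mountain Car [SB18, Example 10.1]. For tables, versions of the recipe have been analyzed [KS93, EM01]. With shared parameters, however, an update also lowers the values of pairs that were never tried. For this reason optimistic initialization has been regarded as ineffective for neural networks, and has been replaced by explicit novelty estimates [RPBW20, LGA+22]. This raises the question:

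> *Can a greedy agent that only takes gradient steps on a neural network explore efficiently?*

We show that it can, if the neurons fire sparsely.

- We prove a polynomial sample complexity bound for greedy Q-learning with a two-layer ReLU network trained by SGD with weight decay. It holds for every discount factor, on a single trajectory, with no coverage assumption. To our knowledge it is the first efficient exploration guarantee for this update with a neural network or with overlapping tile coding.
- We identify the mechanism. The network does not converge to the optimal action-value function. It keeps all actions nearly tied, and in effect plays each action with frequency inversely proportional to its Bellman residual.

### 1.1 Our Results

The state space is $\mathcal S=[0,1]^d$, there are $A$ actions, and the discount factor is $\gamma\in[0,1)$. Given the past, playing $a$ at $s$ yields a reward with mean $r_a(s)$ and a next state with density $p_a(s,\cdot)$. Rewards lie in $[-2,-1]$. Any bounded reward can be put in this form by an affine map, and the zero function is then optimistic.

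**Definition 1.1** (Regular MDP). Extend $p_a(s,\cdot)$ by zero to $\mathbb R^d$. The MDP is *$N$-regular* if

- $A\le N$ and $1/(1-\gamma)\le N$;
- each $r_a$ is $N$-Lipschitz;
- each $p_a(s,y)$ is at most $N$, and is $N$-Lipschitz in $s\in\mathcal S$ and in $y\in\mathbb R^d$.

The densities need not be bounded below. Already for $d=1$ the class contains smoothed combination locks with $\Omega(\sqrt N)$ stages, which uniformly random actions take exponential time to open.

Let $P_af(s)=\int p_a(s,y)f(y)\,dy$. The optimal value function solves $V^*=\max_a(r_a+\gamma P_aV^*)$.

**Definition 1.2** (Regret, [LS20]). For a trajectory $s_0,a_0,R_0,s_1,\dots$, let
$$\mathrm{Reg}(T):=\sum_{t<T}\big((1-\gamma)V^*(s_t)-R_t\big).$$

By telescoping, its expectation is within $N$ of the expected sum of the gaps $V^*(s_t)-Q^*(s_t,a_t)$.

The network sees the stereographic image of the state, together with a constant input for the bias.

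**Definition 1.3** (Network). For $\theta_1,\dots,\theta_{2m}\in\mathbb R^{d+2}$ and fixed signs $\sigma_{j,a}$, let
$$\psi(s):=\frac1{\sqrt2}\Big(\frac{2s}{|s|^2+1},\frac{|s|^2-1}{|s|^2+1},1\Big),\qquad Q_\theta(s,a):=\frac1{\sqrt{2m}}\sum_{j=1}^{2m}\sigma_{j,a}\max\{0,\langle\theta_j,\psi(s)\rangle\}.$$
Neuron $j$ *fires* at $s$ if $\langle\theta_j,\psi(s)\rangle>0$.

Each neuron starts as a shifted ReLU that fires on a small spherical cap, which is the image of a small ball of states.

**Definition 1.4** (Initialization at scale $h$). For $j\le m$, independently and uniformly draw $x_j\in[-1,2]^d$, $\varrho_j\in[h/4,h/2]$ and $\sigma_{j,a}\in\{\pm1\}$. Let $\theta_j(0)$ be the vector with
$$\langle\theta_j(0),\psi(s)\rangle=\frac{\varrho_j^2-|s-x_j|^2}{1+|s|^2}\quad\text{for all }s.$$
Set $\theta_{m+j}(0)=\theta_j(0)$ and $\sigma_{m+j,a}=-\sigma_{j,a}$, so that the initial output is zero. Put $Z:=3^{-d}\,\mathbb E[\mathrm{vol}(B(0,\varrho_1))^2]$.

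Write $Q_t=Q_{\theta(t)}$. The agent (Algorithm 1) acts greedily and updates
$$\theta(t+1)=\Big(1-\frac1T\Big)\theta(t)+\alpha\Big(R_t+\gamma\max_aQ_t(s_{t+1},a)-Q_t(s_t,a_t)\Big)\nabla_\theta Q_t(s_t,a_t).$$

**Theorem 1.5** (Main theorem). *There are an absolute constant $C_0$ and numbers $N_0(d)$ with the following property. Suppose that*

- *the MDP is $N$-regular with $N\ge N_0(d)$, and $s_0$ is arbitrary;*
- *$m\ge N^{C_0d}$ and $T\ge N^{C_0d}$;*
- *$h=N^{-80}$ and $\alpha=N^4/(TZ)$.*

*Then, with probability at least $1-e^{-N}$,*

- *$\mathrm{Reg}(T)\le T/N$;*
- *optimism is never lost: $Q_t(s,a)\ge V^*(s)-1/N$ for all $t\le T$, $s\in\mathcal S$ and $a$;*
- *each step can be carried out in $O_d(Ah^dm)$ arithmetic operations.*

Taking $m=T$ and $N=T^{1/(C_0d)}$ gives regret $T^{1-1/(C_0d)}$ for large $T$, with hyperparameters that depend only on $T$ and $d$. Regret $T^{1-O(1/d)}$ is unavoidable even for Lipschitz contextual bandits [RZ10]. Our constant $C_0$ is large, and we do not attain the minimax exponent.

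**Corollary 1.6** (Average reward). *In Theorem 1.5 take $\gamma=1-1/N$. Suppose $J+v=\max_a(r_a+P_av)$ for a number $J$ and a bounded function $v$, so that $J$ is the optimal average reward. Then, with the same probability,*
$$\frac1T\sum_{t<T}R_t\ge J-\frac{1+\sup v-\inf v}{N}.$$

The proof also covers tile coding. Take $m$ independent axis-parallel grids. In each grid and along each axis, independently, the spacing is uniform in $[h/(2\sqrt d),h/\sqrt d]$ and the offset is uniform over one period. Each pair of a tile and an action has a weight, initially zero. The value $Q_\theta(s,a)$ is the sum of the weights for $a$ of the $m$ tiles containing $s$.

**Theorem 1.7** (Tile coding). *The first two conclusions of Theorem 1.5 hold for this architecture with $\alpha=N^4/(TmZ)$, where now $Z:=(3h/(4\sqrt d))^d$.*

**Roadmap.** Section 2 explains the argument, Section 3 collects analytic tools, and Section 4 discusses earlier work. Sections 5 and 6 prove the regret and running time bounds. Section 7 concludes.

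## 2 Technical Overview

A wide network evolves through its tangent kernel, and sparse firing confines this kernel to distance $h$. This does not reduce the problem to a table. The receptive fields overlap, so the update is not monotone and the tabular induction for optimism fails. The greedy policy can also switch actions inside one receptive field, however small $h$ is. So the sampling density of an action is not locally constant.

We instead maintain the invariant that *the expected TD error is negative at every state and action*. It implies optimism, and we propagate it in four steps.

**Negative errors keep the actions tied.** In expectation the agent lowers the action that is currently largest. The spread between actions, measured in the kernel norm, can therefore grow only through noise. All action values stay near one function $V_t$.

**Ties determine the policy.** To stay tied, all actions must be lowered at the same speed. An action with Bellman residual $\Delta_a$ must therefore be played with frequency proportional to $1/\Delta_a$. We prove an integrated form of this statement. It gives an equation for $V_t$ in which the discontinuous policy no longer appears.

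**The equation keeps $V_t$ locally flat.** Near any point it is close to a convolution equation. Random radii prevent the Fourier transform of the kernel from vanishing. As a result, the response to a perturbation stays localized for all time.

**Flatness and weight decay keep the errors negative.** On a locally flat function, an update removes only a small fraction of the residual. Weight decay pushes the values toward zero, which adds at least $1/T$ to every residual in each step.

The regret bound then follows from a conservation law. Each negative TD error lowers the integral of the network's output, and optimism bounds that integral from below.

## 3 Preliminaries

**Notation.** We put
$$\beta:=1-1/T,\qquad\eta:=N^4/T,\qquad\xi:=\min\{m,T\}^{-1/4}.$$
Note that $\beta^T\ge1/4$. The letter $C$ denotes constants that depend only on $d$, and $N_0(d)$ is large compared with all of them. The letter $\Lambda$ denotes factors of size $N^{O(d)}$, whose implied constants are absolute and do not depend on $m$, $T$ or $C_0$. Both may change from line to line. We choose $C_0$ last, so that
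$$\Lambda\sqrt\xi\le h\tag{1}$$
for each of the finitely many $\Lambda$ in the proof.

We write $\|\cdot\|_\infty$ for the supremum over $\mathbb R^d$, and $\|\cdot\|_{\mathcal S}$ for the supremum over $\mathcal S$ and over actions. Finally,
$$\|f\|_h:=\|f\|_\infty+h\,\mathrm{Lip}(f),\qquad\mathrm{osc}(f):=\sup_{|s-y|\le h}|f(s)-f(y)|.$$

### 3.1 The Tangent Kernel

**Definition 3.1** (Kernel). Let $k(x)$ be proportional to $\mathbb E\,\mathrm{vol}(B(0,\varrho)\cap B(x,\varrho))$, with $\varrho$ uniform in $[1/4,1/2]$, and normalized so that $\int k=1$. Define
$$k_h(x):=h^{-d}k(x/h),\qquad\kappa(s,y):=\langle\psi(s),\psi(y)\rangle\,k_h(s-y),$$
$$\mathsf Gf:=k_h*f,\qquad\mathsf Kf(s):=\int\kappa(s,y)f(y)\,dy,\qquad\|u\|_{\mathsf K}^2:=\int u\,\mathsf Ku.$$

At initialization, a neuron fires at both $s,y\in\mathcal S$ with probability $Zk_h(s-y)$. The next three lemmas are proved in Appendix B.

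**Lemma 3.2** (Basic properties).

1. *$k$ is nonnegative, even, $C$-Lipschitz and supported in the unit ball.*
2. *Its Fourier transform $\hat k$ is integrable and satisfies $\hat k(\zeta)\ge C^{-1}(1+|\zeta|)^{-2d}$. Every partial derivative of order at most $d+3$ is bounded in absolute value by $C\hat k$.*
3. *$\kappa$ is symmetric and $Ch^{-d-1}$-Lipschitz in each argument. Moreover $(1-h^2)k_h(s-y)\le\kappa(s,y)\le k_h(s-y)$ and $\|u\|_{\mathsf K}^2\ge\frac12\int u\,\mathsf Gu$.*

In particular,
$$\|\mathsf Kf-\mathsf Gf\|_\infty\le h^2\|f\|_\infty,\qquad\|\mathsf Kf\|_h\le C\|f\|_\infty,\qquad\|u\|_{\mathsf K}\le\|u\|_2.\tag{2}$$

**Lemma 3.3** (Lipschitz multipliers). *If $u$ is bounded with compact support and $f$ is bounded and Lipschitz, then*
$$\|\mathsf K[fu]\|_\infty\le C\|f\|_h\big(h\|u\|_\infty+h^{-3d/2}\|u\|_{\mathsf K}\big).$$

**Lemma 3.4** (Localized response). *Let $\epsilon_1,\dots,\epsilon_l\in[0,\beta]$. The operator $\mathsf G\prod_i(\beta I-\epsilon_i\mathsf G)$ is convolution with a function $\Gamma$ that satisfies*
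$$\int|\Gamma(x)|(1+|x|/h)^2\,dx\le C,$$
*uniformly in $l$ and the $\epsilon_i$.*

### 3.2 Inverse-Gap Weights

For $x\in(0,\infty)^A$ let
$$c(x):=\Big(\sum_a1/x_a\Big)^{-1},\qquad\omega_a(x):=c(x)/x_a.$$
Then $\sum_a\omega_a=1$ and $0<c(x)\le\min_ax_a$.

**Lemma 3.5.** *We have $\partial_ac=\omega_a^2$. On $[N^{-6},\infty)^A$, in directions of $\ell_\infty$ norm at most one,*
$$|D\omega_a|\le2N^6,\qquad|D^2\omega_a|\le8N^{12},\qquad|D^2c|\le4N^6.$$

*Proof.* Differentiation gives $\partial_ac=\omega_a^2$ and $D\omega_a[y]=\omega_a(\sum_b\omega_by_b/x_b-y_a/x_a)$. Hence $|D\omega_a|\le2N^6\omega_a$. Differentiating both identities again and using this bound gives the rest. ∎

## 4 Related Work

**Q-learning with function approximation.** Finite-time analyses of neural Q-learning [CYLW19, XG20, KWZ24] use a fixed behavior policy, a projection step, and a condition relating that policy to the greedy one. Sirignano and Spiliopoulos [SS22] treat finite MDPs under a fixed policy of full support, for $\gamma<2/(1+A)$. Settai et al. [SKI26] study noisy mean-field population dynamics under a stability condition. Nearest-neighbor and kernel-smoothed variants converge when the data cover the space [ZL23, Wan26]. Meyn [Mey24] proves boundedness of linear Q-learning under a Gibbs policy. None of these results shows that the agent explores. The link between stability and a nearly diagonal tangent kernel was observed in [AKA19].

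**Provable exploration.** For tables, optimistic initial values explore efficiently in deterministic problems [KS93], and sufficiently large initial values give near-optimal policies in stochastic ones [EM01]. Polynomial bounds are known with delayed updates [SLW+06] and with bonuses [JABJ18]. The latter extend to metric spaces by discretization [SBY19], with much better exponents than ours. With kernels or networks, optimistic value iteration refits all past data and computes bonuses from a Gram matrix [YJW+20]. For linear Q-learning, [ZW22] uses bonuses, target networks and a form of replay. Guarantees for $\epsilon$-greedy exploration need structure that excludes combination locks [DMM+22].

**Sparse activation and other ingredients.** Shifting the ReLU so that few neurons fire, and finding those neurons by geometric search, was used to speed up training in [SYZ21], and for SGD with paired initialization in [QSY23]. We take the pairing from [Dan20] and the linearization argument from [JGH18, DZPS19]. Lifting states to a sphere to localize ReLUs was proposed in [GYRS18]. Shifting rewards to obtain optimism appears in [MSB15], and letting optimism regrow goes back to [Sut90]. The weights $\omega_a$ have the form of inverse-gap weighting, which is imposed by design in contextual bandits [AL99, FR20]. Our argument for ties resembles state-space collapse in queueing [ES12].

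## 5 Proof of Correctness

We first state the algorithm. Since it acts greedily, it is also greedy Sarsa.

> **Algorithm 1** (Greedy Q-learning with weight decay)
>
> 1. Initialize as in Definition 1.4. Observe $s_0$ and pick any $a_0$.
> 2. For $t=0,\dots,T-1$:
>    - Play $a_t$, and observe $R_t$ and $s_{t+1}$.
>    - Let $a_{t+1}$ be the first maximizer of $Q_t(s_{t+1},\cdot)$.
>    - $\delta_t\gets R_t+\gamma Q_t(s_{t+1},a_{t+1})-Q_t(s_t,a_t)$.
>    - $\theta(t+1)\gets\beta\theta(t)+\alpha\delta_t\nabla_\theta Q_t(s_t,a_t)$, where the derivative of the ReLU at zero is taken to be zero.

### 5.1 The Drift Process

Let $\mathcal TQ(\cdot,a):=r_a+\gamma P_a\max_bQ(\cdot,b)$. Let $\mathcal F_t$ be generated by the initialization and the trajectory up to $(s_t,a_t)$, so that $Q_t$ is $\mathcal F_t$-measurable. For $t\ge1$, the conditional densities of $s_t$ and of $(s_t,a_t)$ given $\mathcal F_{t-1}$ are
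$$\rho_t:=p_{a_{t-1}}(s_{t-1},\cdot),\qquad\mu_{t,a}(s):=\rho_t(s)\,\mathbf 1\{a\text{ is the first maximizer of }Q_{t-1}(s,\cdot)\}.$$
Set $\rho_0=\mu_{0,a}=0$. Each $\rho_t$ is $N$-Lipschitz, at most $N$, and supported in $\mathcal S$.

**Definition 5.1** (Drift process). With a bar denoting the average over actions, define on $\mathbb R^d$
$$\phi_{t,a}:=\mu_{t,a}\,(Q_t-\mathcal TQ_t)(\cdot,a),\qquad z_{n,a}:=\eta\sum_{t<n}\beta^{n-1-t}\phi_{t,a},\qquad X_{n,a}:=-\mathsf Kz_{n,a},$$
$$V_n:=\bar X_n,\qquad u_{n,a}:=z_{n,a}-\bar z_n,\qquad\Delta_{n,a}:=V_n-r_a-\gamma P_aV_n.$$

The next lemma contains all the probability in the proof. It is proved in Appendix C.1.

**Lemma 5.2** (The network follows its drift). *With probability at least $1-e^{-N}$, the following hold for every $n\le T$ such that $\|Q_t\|_{\mathcal S}\le3N$ for all $t<n$.*

1. *$\|Q_{t+1}-Q_t\|_{\mathcal S}\le\Lambda\xi$ for $t<n$.*
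2. *$\|Q_t-X_t\|_{\mathcal S}\le\Lambda\xi$ for $t\le n$.*
3. *$\big|\sum_{t<n}(\delta_t+\sum_a\int\phi_{t,a})\big|\le\Lambda\xi T$.*
4. *Up to time $n$, neurons $j$ and $m+j$ fire only at states within distance $h$ of $x_j$. Each cell of the grid $h\mathbb Z^d$ contains at most $h^dm$ of the centers $x_j$.*

We work on this event from now on.

### 5.2 The Invariant and the Regret Bound

**Definition 5.3** (Good time). A time $t$ is *good* if

- **(G1)** $\|Q_t(\cdot,a)-V_t\|_{\mathcal S}\le2N^7h$ for every $a$;
- **(G2)** $\mathrm{osc}(V_t)\le\sqrt h$;
- **(G3)** $\Delta_{t,a}\ge N^{-6}$ on $\mathbb R^d$ for every $a$.

**Lemma 5.4.** *If the times $0,\dots,t$ are good, then*

- *$-2N\le V_t\le0$, $V_t\ge V^*$, $\|Q_t\|_{\mathcal S}\le3N$ and $\Delta_{t,a}\le3N$;*
- *$|\phi_{t,a}-\mu_{t,a}\Delta_{t,a}|\le4N^7h\,\mu_{t,a}$;*
- *$\phi_{t,a}\ge0$ and $\sum_a\phi_{t,a}\le3N^2$.*

Here and in Definition 5.1, we extend $r_a(s)$, $p_a(s,\cdot)$ and $V^*(s)$ to $s\in\mathbb R^d$ by projecting $s$ onto $\mathcal S$. This preserves the Lipschitz bounds and the Bellman equation. Since $\mathcal S$ has volume one, $\mathrm{Lip}(P_af)\le N\|f\|_\infty$.

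*Proof.* By (G1), $(Q_t-\mathcal TQ_t)(\cdot,a)$ is within $4N^7h<N^{-6}$ of $\Delta_{t,a}$ on $\mathcal S$. This gives the second item and, with (G3), $\phi_{t,a}\ge0$. The same holds at earlier times, so $V_t\le0$.

By (G3), $V_t\ge\max_a(r_a+\gamma P_aV_t)$. Iterating this monotone contraction gives $V_t\ge V^*\ge-2N$. Hence $\Delta_{t,a}\le2+2N$, and the remaining bounds follow. ∎

**Theorem 5.5** (Invariant). *Every time $t\le T$ is good.*

*Proof.* Time $0$ is good, because $Q_0=V_0=0$ and $\Delta_{0,a}=-r_a\ge1$. If all times $t<n$ are good, then Lemmas 5.6, 5.8 and 5.9 below show that $n$ is good. ∎

*Proof of Theorem 1.5.* By (G1) and Lemma 5.4, $Q_t(s,a)\ge V^*(s)-2N^7h$. This proves optimism. The running time is Lemma 6.1.

For the regret, put $y_t:=Q_t(s_t,a_t)$. By Lemma 5.2(1), $\delta_t$ is within $\Lambda\xi$ of $R_t+\gamma y_{t+1}-y_t$. Therefore
$$\begin{aligned}\mathrm{Reg}(T)&\le\sum_{t<T}\big((1-\gamma)y_t-R_t\big)+2N^7hT\\&\le-\sum_{t<T}\delta_t+6N+3N^7hT\\&\le\sum_{t<T}\sum_a\int\phi_{t,a}+6N+4N^7hT,\end{aligned}$$
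where the first step uses optimism, the second telescopes with $|y_t|\le3N$, and the third uses Lemma 5.2(3) and (1). Moreover,
$$\frac\eta4\sum_{t<T}\sum_a\int\phi_{t,a}\le\sum_a\int z_{T,a}\le-2A\int V_T\le4\cdot3^dN^2.$$
Here the first step uses $\phi\ge0$ and $\beta^T\ge1/4$. The second uses $\int\kappa(s,y)\,ds\ge1/2$. The third uses $V_T\ge-2N$ and the fact that $V_T$ vanishes outside $[-1,2]^d$. Since $\eta=N^4/T$,
$$\mathrm{Reg}(T)\le16\cdot3^d\,T/N^2+6N+4N^7hT\le T/N.\qquad∎$$

In the rest of this section we fix $1\le n\le T$ and **assume that all times $t<n$ are good**. By Lemma 5.4, Lemma 5.2 applies to $n$, and for $t\le n$,
$$0\le z_{t,a}\le3N^6,\qquad\|u_{t,a}\|_\infty\le3N^6.\tag{3}$$

### 5.3 The Actions Stay Tied

**Lemma 5.6.** *For all $t\le n$, all $a$, and all bounded Lipschitz $f$,*
$$\|\mathsf K[fu_{t,a}]\|_\infty\le N^7h\,\|f\|_h.\tag{4}$$
*Moreover, (G1) holds at time $n$.*

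*Proof.* Let $\mathcal E_t:=\sum_a\|u_{t,a}\|_{\mathsf K}^2$. By Definition 5.1,
$$u_{t+1,a}=\beta u_{t,a}+\eta(\phi_{t,a}-\bar\phi_t),\qquad\mathsf Ku_{t,a}=V_t-X_{t,a},\qquad\sum_au_{t,a}=0.\tag{5}$$
Expanding the square gives, for $t<n$,
$$\mathcal E_{t+1}=\beta^2\mathcal E_t+2\beta\eta\sum_a\int\phi_{t,a}\,(V_t-X_{t,a})+\eta^2\sum_a\|\phi_{t,a}-\bar\phi_t\|_{\mathsf K}^2.$$

If $\phi_{t,a}(s)\ne0$, then $s\in\mathcal S$ and $a$ maximizes $Q_{t-1}(s,\cdot)$. By Lemma 5.2(1) and (2), $X_{t,a}(s)\ge X_{t,b}(s)-\Lambda\xi$ for every $b$. Averaging over $b$ gives $V_t(s)-X_{t,a}(s)\le\Lambda\xi$. Because $\phi_{t,a}\ge0$, the middle term is at most $\eta\Lambda\xi$. By (2), the last term is at most $\eta^2\Lambda$.

Since $\mathcal E_0=0$, $\eta T=N^4$ and $\eta\le N^4\xi$, we get $\mathcal E_t\le\Lambda\xi$ for all $t\le n$. Lemma 3.3, (3) and (1) now give
$$\|\mathsf K[fu_{t,a}]\|_\infty\le C\|f\|_h\big(3N^6h+\Lambda\sqrt\xi\big)\le N^7h\|f\|_h.$$
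Taking $f=1$ shows $\|X_{n,a}-V_n\|_\infty\le N^7h$. With Lemma 5.2(2), this is (G1). ∎

### 5.4 Eliminating the Policy

For $t<n$ let $c_t(s):=c(\Delta_t(s))$ and $\omega_{t,a}(s):=\omega_a(\Delta_t(s))$, where $\Delta_t=(\Delta_{t,a})_a$. Define
$$U_0:=0,\qquad U_{t+1}:=\beta U_t-\eta\,\mathsf G[\rho_tc_t].\tag{6}$$

**Lemma 5.7.** *$\|V_t-U_t\|_\infty\le N^{33}h$ for all $t\le n$.*

*Proof.* It suffices to treat $t=n$, since our standing assumption also holds for smaller $n$.

*Step 1: the weights are regular.* By (2) and (3), $\|V_t\|_h\le CN^6$. Since $V_t-V_{t-1}=-V_{t-1}/T-\eta\mathsf K\bar\phi_{t-1}$, also $\|V_t-V_{t-1}\|_h\le CN^6/T$. We have $\|r_a\|_h\le3$ and $\|P_af\|_h\le2\|f\|_\infty$, so the same two bounds hold for $\Delta_{t,a}$.

For $1\le t<n$, write
$$\omega_{t,a}-\omega_{t-1,a}=\int_0^1D\omega_a\big(\tau\Delta_t+(1-\tau)\Delta_{t-1}\big)[\Delta_t-\Delta_{t-1}]\,d\tau.$$
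By (G3), all arguments lie in the convex set $[N^{-6},\infty)^A$. Lemma 3.5 therefore gives, for times below $n$,
$$\|\omega_{t,a}\|_h\le CN^{12},\qquad\|\omega_{t,a}-\omega_{t-1,a}\|_h\le C(N^6+N^{12}N^6)\frac{N^6}T\le\frac{CN^{24}}T.\tag{7}$$

*Step 2: a weighted sum that does not depend on the policy.* Let
$$S:=\eta\sum_{t<n}\beta^{n-1-t}\sum_a\omega_{t,a}\phi_{t,a}.$$
Since $\omega_{t,a}\Delta_{t,a}=c_t$ and $\sum_a\mu_{t,a}=\rho_t$, Lemma 5.4 gives $|\sum_a\omega_{t,a}\phi_{t,a}-\rho_tc_t|\le4N^8h$. With (2), (6) and $\rho_tc_t\le3N^2$, this yields
$$\|\mathsf KS+U_n\|_\infty\le4N^{12}h+3N^6h^2.$$

*Step 3: the same sum is close to the plain average.* By (5) and $\sum_a\omega_{t,a}=1$,
$$\begin{aligned}S-\bar z_n&=\sum_a\sum_{t<n}\beta^{n-1-t}\omega_{t,a}(u_{t+1,a}-\beta u_{t,a})\\&=\sum_a\Big(\omega_{n-1,a}u_{n,a}+\sum_{t=1}^{n-1}\beta^{n-t}(\omega_{t-1,a}-\omega_{t,a})u_{t,a}\Big),\end{aligned}$$
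where the second step is summation by parts. Apply $\mathsf K$ and use (4) and (7). Since $\mathsf K\bar z_n=-V_n$,
$$\|\mathsf KS+V_n\|_\infty\le A\cdot CN^{24}\cdot N^7h\le CN^{32}h.$$
Combining Steps 2 and 3 proves the lemma. ∎

### 5.5 Flatness and Optimism

**Lemma 5.8.** *(G2) holds at time $n$.*

*Proof.* Fix $o\in\mathbb R^d$ and let $W(s):=1+|s-o|/h$. Let $t<n$. Applying (G2) along a segment gives $|V_t(s)-V_t(o)|\le\sqrt h\,W(s)$. The function $V_t-\Delta_{t,a}=r_a+\gamma P_aV_t$ is $3N^2$-Lipschitz. Hence $\Delta_{t,a}(s)-\Delta_{t,a}(o)$ is within $3N^2hW(s)$ of $V_t(s)-V_t(o)$, and its absolute value is at most $2\sqrt h\,W(s)$.

Taylor's theorem and Lemma 3.5 give
$$\Big|c_t(s)-c_t(o)-\big(V_t(s)-V_t(o)\big)\sum_a\omega_{t,a}(o)^2\Big|\le3N^2hW(s)+8N^6hW(s)^2.$$
Also $|\rho_t(s)-\rho_t(o)|\,c_t(s)\le3N^2hW(s)$. Define the number $D_t:=\rho_t(o)\sum_a\omega_{t,a}(o)^2\in[0,N]$. Replacing $V_t(s)$ by $U_t(s)$ through Lemma 5.7, we obtain
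$$\rho_tc_t=b_t+D_tU_t+f_t,\qquad|f_t|\le2N^{34}h\,W^2,$$
where $b_t$ does not depend on $s$.

Recursion (6) now reads
$$U_{t+1}=(\beta I-\eta D_t\mathsf G)U_t-\eta b_t-\eta\mathsf Gf_t.$$
These operators commute and map constants to constants. So for some number $b$,
$$U_n=b-\eta\sum_{t<n}\mathsf G\prod_{t<i<n}(\beta I-\eta D_i\mathsf G)\,f_t.$$
Lemma 3.4 applies because $\eta D_i\le N^5/T\le\beta$. If $|s-o|\le h$, then $W(s-x)\le2(1+|x|/h)$, and therefore
$$|U_n(s)-b|\le C\eta TN^{34}h=CN^{38}h.$$
As $o$ was arbitrary, $\mathrm{osc}(V_n)\le2CN^{38}h+2N^{33}h\le N^{40}h=\sqrt h$. ∎

**Lemma 5.9.** *(G3) holds at time $n$.*

*Proof.* Fix $a$ and let $e_t:=U_t-r_a-\gamma P_aU_t$. By Lemma 5.7, $\|e_t-\Delta_{t,a}\|_\infty\le2N^{33}h\le\sqrt h$ for $t\le n$.

For $t<n$ we have $c_t\le\Delta_{t,a}$ and $\mathrm{osc}(\Delta_{t,a})\le2\sqrt h$. Since $\mathsf G$ averages over distance at most $h$,
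$$0\le\mathsf G[\rho_tc_t]\le N(e_t+3\sqrt h).\tag{8}$$
Hence, pointwise,
$$\begin{aligned}e_{t+1}&=\beta e_t-\frac{r_a}T-\eta\mathsf G[\rho_tc_t]+\eta\gamma P_a\mathsf G[\rho_tc_t]\\&\ge\Big(1-\frac{1+N^5}T\Big)e_t+\frac{1-3N^5\sqrt h}T\\&\ge\Big(1-\frac{1+N^5}T\Big)e_t+\frac1{2T},\end{aligned}$$
where the first step is (6), the second uses $r_a\le-1$ and (8), and the third uses $h=N^{-80}$.

Since $e_0\ge1$, induction gives $e_n\ge1/(2+2N^5)$. Therefore $\Delta_{n,a}\ge1/(2+2N^5)-\sqrt h\ge N^{-6}$. ∎

## 6 Proof of Running Time

As in [SYZ21, QSY23], only the neurons that fire need to be touched. In our setting a static grid finds them.

**Lemma 6.1** (Cost per step). *On the event of Lemma 5.2, after $O_d(Am)$ preprocessing, each step of Algorithm 1 takes $O_d(Ah^dm)$ operations.*

*Proof.* Store $\beta^{-t}\theta_j(t)$ and the scalar $\beta^t$, so that weight decay costs one multiplication. Bucket the neurons by the cell of $h\mathbb Z^d$ that contains their center. By Theorem 5.5, Lemma 5.2(4) applies with $n=T$. The neurons firing at a given state thus lie in $3^d$ known buckets, each holding at most $2h^dm$ neurons. All other neurons contribute zero to the outputs and the gradient. Each inspected neuron costs $O(d+A)$ operations. ∎

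For $m=\lceil N^{C_0d}\rceil$, this is $m^{1-\Omega(1)}$, with an exponent that does not depend on $d$.

## 7 Conclusion

We showed that optimistic initialization survives function approximation when neurons fire sparsely. Greedy Q-learning with weight decay then explores every regular MDP, with sample complexity polynomial in the number of actions, the effective horizon, the Lipschitz constant and the accuracy. Several limitations remain. The exponent is far from the minimax one, and the network stays in the kernel regime with a fixed output layer. Deterministic dynamics are not covered. We also do not know whether weight decay can be removed.

## Appendix

**Roadmap.** Appendix A states the concentration bound we use. Appendix B proves the kernel lemmas. Appendix C proves Lemma 5.2, Corollary 1.6 and Theorem 1.7.

## A Probabilistic Inequalities

**Lemma A.1** (Maximal Azuma–Hoeffding inequality). *If $Y_1,\dots,Y_l$ are martingale differences, each lying in a fixed interval of length $2b$, then*
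$$\Pr\Big[\max_{n\le l}\Big|\sum_{i\le n}Y_i\Big|\ge b\xi l\Big]\le2e^{-\xi^2l/2}.$$

For $l\in\{m,T\}$ the right side is at most $2e^{-1/(2\xi^2)}$.

## B More Preliminaries

*Proof of Lemma 3.2.* (1) Only the Lipschitz bound needs comment. It holds because two translates of a ball of radius at most $1/2$, by $x$ and $x'$, have symmetric difference of volume at most $C|x-x'|$.

(2) Let $\nu=d/2$, and let $J_\nu$ be the Bessel function. The Fourier transform of the indicator of $B(0,\varrho)$ is $(2\pi)^\nu\varrho^dF_\nu(\varrho\zeta)$, where $F_\nu(\zeta):=|\zeta|^{-\nu}J_\nu(|\zeta|)$. So $\hat k(\zeta)$ is a positive multiple of
$$\int_{1/4}^{1/2}\varrho^{2d}F_\nu(\varrho\zeta)^2\,d\varrho.$$
This is continuous, and it is positive because the zeros of $J_\nu$ are isolated. We use the classical expansion
$$J_\nu(x)=\sqrt{2/(\pi x)}\,\cos(x-\nu\pi/2-\pi/4)+O(x^{-3/2}).$$
Averaging the squared cosine over $\varrho$ shows that $|\zeta|^{d+1}\hat k(\zeta)$ has a positive limit at infinity. Thus $\hat k\asymp(1+|\zeta|)^{-d-1}$, which gives integrability and the lower bound.

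The identity $\partial_iF_\nu=-\zeta_iF_{\nu+1}$ holds for every order $\nu$. With the expansion, it shows that each derivative of $F_{d/2}$ is $O((1+|\zeta|)^{-(d+1)/2})$. By the product rule, each derivative of $\hat k$ is $O((1+|\zeta|)^{-d-1})=O(\hat k)$.

(3) A direct computation gives
$$\langle\psi(s),\psi(y)\rangle=1-\frac{|s-y|^2}{(1+|s|^2)(1+|y|^2)}.$$
Hence $\psi$ has unit norm and is $\sqrt2$-Lipschitz, and the pointwise claims follow. Finally,
$$\|u\|_{\mathsf K}^2=\sum_{i=1}^{d+2}\int(\psi_iu)\,\mathsf G(\psi_iu).$$
Every term is nonnegative because $\hat k\ge0$, and the last term equals $\frac12\int u\,\mathsf Gu$. ∎

*Proof of Lemma 3.3.* Assume $\|f\|_h=1$, fix $s$, and put $F:=\kappa(s,\cdot)f$, so that $\mathsf K[fu](s)=\int Fu$. The function $F$ is supported in $B(s,h)$, bounded by $Ch^{-d}$, and $Ch^{-d-1}$-Lipschitz.

Fix a smooth probability density $\chi$ supported in the unit ball. Let $\tilde F$ be the convolution of $F$ with $\chi$ rescaled to radius $h^2$. Then $\|F-\tilde F\|_1\le Ch$, so $|\int(F-\tilde F)u|\le Ch\|u\|_\infty$.

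By Lemma 3.2(2) and the rapid decay of $\hat\chi$,
$$\frac{|\hat\chi(h^2\zeta)|^2}{\hat k(h\zeta)}\le C\frac{(1+h|\zeta|)^{2d}}{(1+h^2|\zeta|)^{2d}}\le Ch^{-2d}.$$
Plancherel's theorem, Cauchy–Schwarz and Lemma 3.2(3) then give
$$\Big|\int\tilde Fu\Big|\le Ch^{-d}\|F\|_2\Big(\int u\,\mathsf Gu\Big)^{1/2}\le Ch^{-3d/2}\|u\|_{\mathsf K}.\qquad∎$$

*Proof of Lemma 3.4.* By scaling we may take $h=1$. Then $\hat\Gamma=\hat k\cdot F(\hat k)$, where $F(x):=\prod_i(\beta-\epsilon_ix)$ and $0<\hat k\le1$. For $x\in[0,1]$ and every integer $q\ge0$,
$$\frac{|x^qF^{(q)}(x)|}{q!}=\sum_{|I|=q}\ \prod_{i\in I}\epsilon_ix\prod_{i\notin I}(\beta-\epsilon_ix)\le\beta^l\le1,$$
because the terms are nonnegative and their sum over all sets $I$ is $\beta^l$.

A partial derivative of $F(\hat k)$ is a sum of terms, each equal to $F^{(q)}(\hat k)$ times a product of $q$ derivatives of $\hat k$. By Lemma 3.2(2), it is bounded by $C$ when its order is at most $d+3$. So all derivatives of $\hat\Gamma$ up to that order are bounded by the integrable function $C\hat k$. Fourier inversion gives $|\Gamma(x)|\le C(1+|x|)^{-d-3}$, and the claim follows. ∎

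## C Missing Proofs

### C.1 Proof of Lemma 5.2

Let $\mathcal N\subset\mathcal S$ be a $\xi$-net of size at most $(C/\xi)^d$.

**Events concerning the initialization.** The initial preactivations are $C_1$-Lipschitz on $\mathcal S$, with $C_1$ depending only on $d$. Call neuron $j$ *borderline* at $s\in\mathcal N$ if $|\langle\theta_j(0),\psi(s)\rangle|\le(C_1+1)\xi$. This forces $|\varrho_j-|s-x_j||\le C\xi/h$, so it has probability at most $C\xi/h^2$.

We require each of the following averages over $j\le m$ to be within $\xi$ of its mean:

- the fraction of neurons that are borderline at $s$, for each $s\in\mathcal N$;
- the average of $\sigma_{j,a}\sigma_{j,b}\mathbf 1\{j\text{ initially fires at }s\text{ and }y\}$, whose mean is $\mathbf 1\{a=b\}Zk_h(s-y)$, for all $s,y\in\mathcal N$ and all $a,b$;
- the fraction of centers in each grid cell meeting $[-1,2]^d$, whose mean is at most $(h/3)^d$.

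**Events concerning the trajectory.** For $t\ge1$, let
$$\delta_t':=R_t+\gamma\max_aQ_{t-1}(s_{t+1},a)-Q_{t-1}(s_t,a_t),\qquad\phi'_{t,a}:=\mu_{t,a}(Q_{t-1}-\mathcal TQ_{t-1})(\cdot,a).$$
For a fixed bounded function $f$ of a state and an action, put
$$Y_t:=\Big(\delta'_tf(s_t,a_t)+\sum_a\int f(\cdot,a)\phi'_{t,a}\Big)\mathbf 1\{\|Q_{t-1}\|_{\mathcal S}\le3N\}.$$
Then $|Y_t|\le16N\sup|f|$, and $Y_t$ is $\mathcal F_{t+1}$-measurable. Conditioning first on $\mathcal F_t$ and then on $\mathcal F_{t-1}$ gives $\mathbb E[Y_t\mid\mathcal F_{t-1}]=0$. So the terms with even $t$ form a martingale difference sequence, and so do those with odd $t$.

We apply Lemma A.1 with $l=T$, padding with zeros, to both parities of

- the sequence $Y_t$ with $f=1$;
- the sequence $\beta^{-t}Y_t$ with $f(y,b)=\mathbf 1\{a=b\}\kappa(s,y)$, for each $s\in\mathcal N$ and each $a$.

We require the resulting bounds, under which all partial sums are at most $\Lambda\xi T$ in absolute value.

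There are at most $N^2(C/\xi)^{2d}$ requirements in total. Each fails with probability at most $2e^{-1/(2\xi^2)}$. Since $1/\xi\ge N^d$, all hold with probability at least $1-e^{-N}$. Assume that they do, and let $n$ be as in the lemma. Then $|\delta_t|\le8N$ for $t<n$.

**The neurons barely move.** Let $\vartheta_j(t):=\beta^{-t}\theta_j(t)$, which has the same firing region as $\theta_j(t)$. Since $\alpha=\eta/Z$ and $|\psi|=1$, for $t\le n$,
$$|\vartheta_j(t)-\theta_j(0)|\le4T\cdot\frac\eta Z\cdot\frac{8N}{\sqrt{2m}}\le\Lambda\xi^2\le\xi.\tag{9}$$
So neuron $j$ or $m+j$ can fire at $s\in\mathcal S$ only if $|s-x_j|^2<\varrho_j^2+(1+d)\xi\le h^2$. With the bound on the grid cells, this proves item 4.

**The empirical kernel.** By homogeneity, $Q_{\beta\theta}=\beta Q_\theta$. Integrating along the segment from $\beta\theta(t)$ to $\theta(t+1)$ gives the exact identity
$$Q_{t+1}(s,a)=\beta Q_t(s,a)+\eta\delta_t\,\tilde\kappa_t(s,a),\tag{10}$$
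$$\tilde\kappa_t(s,a):=\frac{\langle\psi(s),\psi(s_t)\rangle}{2mZ}\sum_{j=1}^{2m}\sigma_{j,a}\sigma_{j,a_t}\,\iota_j(s)\,\mathbf 1\{j\text{ fires at }s_t\text{ at time }t\}.$$
Here $\iota_j(s)\in[0,1]$ is the fraction of the segment on which neuron $j$ fires at $s$.

Round $s$ and $s_t$ to the net. By (9), if $j$ is borderline at neither net point, then $\iota_j(s)$ and the indicator equal the initial firing indicators at those points. The borderline neurons form a fraction at most $\Lambda\xi$. Since $1/Z\le\Lambda$ and $\kappa$ is $\Lambda$-Lipschitz, for $t<n$ and $s\in\mathcal S$,
$$\big|\tilde\kappa_t(s,a)-\mathbf 1\{a=a_t\}\kappa(s,s_t)\big|\le\Lambda\xi.\tag{11}$$

**Conclusion.** By (10) and (11), $\|Q_{t+1}-Q_t\|_{\mathcal S}\le3N/T+\Lambda\eta\le\Lambda\xi$. This is item 1. It implies that $|\delta_t-\delta'_t|$ and $\|\phi_{t,a}-\phi'_{t,a}\|_\infty$ are at most $\Lambda\xi$ for $1\le t<n$. The term $t=0$ contributes at most $8N$ to the sum in item 3, so that item follows from the bound for $f=1$.

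Unrolling (10), and using (11) and $\eta T=N^4$, shows that $Q_n(s,a)-X_{n,a}(s)$ is within $\Lambda\xi$ of
$$\eta\sum_{t<n}\beta^{n-1-t}\Big(\delta_t\mathbf 1\{a_t=a\}\kappa(s,s_t)+\mathsf K\phi_{t,a}(s)\Big).$$
Round $s$ to the net, drop the term $t=0$, and replace $\delta_t,\phi_{t,a}$ by $\delta'_t,\phi'_{t,a}$. Each change costs at most $\Lambda\xi$. What remains is $\eta\beta^{n-1}\sum_{1\le t<n}\beta^{-t}Y_t$, whose absolute value is at most $\eta\Lambda\xi T=N^4\Lambda\xi$. The same argument applies at earlier times, which proves item 2. ∎

### C.2 Proof of Corollary 1.6

This is the standard reduction to discounting; see [WJL+20]. Subtract a constant so that $\sup v=0$, and let $F:=J/(1-\gamma)+v$. Since $\gamma P_av\ge P_av$,
$$\max_a(r_a+\gamma P_aF)\ge J+v+\frac{\gamma J}{1-\gamma}=F.$$
Iterating gives $V^*\ge F$. So $(1-\gamma)V^*\ge J-(\sup v-\inf v)/N$, and the claim follows from $\mathrm{Reg}(T)\le T/N$. ∎

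### C.3 Proof of Theorem 1.7

The proof of the first two conclusions of Theorem 1.5 uses the architecture only through $Q_0=0$, Lemma 3.2, and equations (10) and (11). We verify these for tile coding.

Let $\ell$ be uniform in $[1/(2\sqrt d),1/\sqrt d]$, and define
$$k_1(x):=\frac{\mathbb E\max\{0,1-|x|/\ell\}}{\mathbb E\ell},\qquad k(x):=\prod_{i=1}^dk_1(x_i),\qquad\kappa(s,y):=k_h(s-y).$$
Two states $s,y$ share a tile of a given grid with probability $Zk_h(s-y)$. Items 1 and 3 of Lemma 3.2 hold with $\mathsf K=\mathsf G$ once $\hat k\ge0$ is known.

For item 2, we have
$$\hat k_1(\zeta)=\frac1{\mathbb E\ell}\,\mathbb E\Big[\frac{2(1-\cos\ell\zeta)}{\ell\zeta^2}\Big].$$
This function is smooth and positive. By the Riemann–Lebesgue lemma, $\zeta^2\hat k_1(\zeta)$ has a positive limit at infinity. Each derivative is $O(\zeta^{-2})$, and hence $O(\hat k_1)$. Taking the product over coordinates gives item 2.

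Equation (10) holds with $\tilde\kappa_t(s,a)$ equal to $\mathbf 1\{a=a_t\}/Z$ times the fraction of grids in which $s$ and $s_t$ share a tile. Call a grid borderline at a net point if one of its tile boundaries passes within distance $\xi$ of that point. This has probability at most $C\xi/h$. As in Appendix C.1, Lemma A.1 controls the borderline fractions and the fraction of shared tiles for each pair of net points. Rounding $s$ and $s_t$ to the net then gives (11). ∎
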